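# Minimax rates and a threshold in the source condition for accelerated failure-time models with independent instruments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a nonparametric accelerated failure-time model with a continuous endogenous regressor and a discrete or continuous instrument that is independent of the error. Centorrino and Florens asked whether their rates for this model are minimax. We answer this question for classes defined by a source condition of order $\beta$ and a density with $\lambda$ derivatives. For $\beta<1$ no estimator is consistent on the class: one smooth distribution admits a convergent sequence of regression functions, each with an injective linearization. For $\beta\ge1$ we prove a minimax lower bound, and a Newton-type estimator attains it. The upper bound requires a small source element, enough derivatives relative to the dimensions, and censoring that is independent within finitely many strata, with sufficient follow-up. Under these conditions, the earlier rate is minimax for a discrete instrument exactly when $1\le\beta\le2\lambda/p$, where $p$ is the dimension of the regressor. With at least $p$ continuous instruments, it can be improved by a power of the sample size.

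**MSC2020 subject classifications:** Primary 62G08, 62N02; secondary 62C20, 45G05.

**Keywords and phrases:** Accelerated failure-time models, censoring, instrumental variables, minimax rates, nonlinear inverse problems.

## 1. Introduction

We ask how accurately the function $\varphi$ can be estimated in the model

$$T=\varphi(Z)+U,\qquad U\perp\!\!\!\perp W,\qquad E(U)=0. \tag{1.1}$$

Here $T$ is a log-duration, and the regressor $Z\in[0,1]^p$ may depend on $U$. The instrument $W$ is either continuous on $[0,1]^q$ or finitely supported, in which case we set $q=0$. In place of $T$, one records $Y=T\wedge C$ and $\delta=\mathbb 1(T\le C)$, for a censoring variable $C$.

Independence makes $\varphi$ a root of a nonlinear operator $A$. Centorrino and Florens [5] solve the empirical equation by Landweber-Fridman iteration. They assume densities with $\lambda$ derivatives and a source condition of order $\beta$, which measures the smoothness of the initial error relative to the derivative of $A$. At best, their Theorem 4.2 gives a squared $L^2$ error of order $n^{-\alpha_0}$, where

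$$\alpha_0=\frac{\beta}{\beta+1}\cdot\frac{2\lambda}{2\lambda+q}. \tag{1.2}$$

They leave open whether this is minimax.

Their theorem also uses a scalability condition on the derivative. We show that this condition, as stated, forces the instrument to be irrelevant (Proposition 2.1). We therefore pose the minimax question without it. The answer changes abruptly at $\beta=1$.

For $\beta<1$, local identification can fail, however small the source element is, and although the derivative is injective at each of the competing solutions (Theorem 2.1). In a linear inverse problem, injectivity would rule this out.

For $\beta\ge1$, no estimator has a worst-case squared error of smaller order than $n^{-\alpha}$, where

$$\alpha=\min\left\{\frac{\beta}{\beta+1+\theta},\ \frac{2\lambda}{2\lambda+p}\right\},\qquad \theta=\frac{m}{2\lambda+m},\qquad m=p\wedge q \tag{1.3}$$

(Theorem 4.1). We construct an estimator that attains this rate, with no logarithmic loss (Theorem 4.2). The upper bound needs $\lambda\ge q+1$, $2\lambda\ge p+q+1$, and independent censoring within finitely many strata of $W$, with sufficient follow-up. It also needs a small source element, which we show to be necessary. Under these conditions, $\alpha>\alpha_0$ whenever $q\ge p$, and surplus instruments do not slow the rate.

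Model (1.1) without censoring is due to Dunker et al. [9], who obtain rates under a tangential cone condition. Centorrino et al. [4] develop the case of discrete instruments, and Loh [16] studies generic identification. The closest upper bounds are those of Dunker [8], who treats $\beta\ge1$ under a Lipschitz condition on the derivative. The rates in [4, 5, 8, 9] involve the norm of the whole estimation error in $A(\varphi)$. Our improvement comes from using only the part of that error which lies in the leading singular directions.

Minimax rates are known under mean independence [7, 11, 17] and quantile restrictions [13], with a link condition or a prescribed decay of the singular values. We impose neither, and we know of no published minimax lower bound for (1.1). A separate rate caused by an unknown operator also occurs in linear problems [12]. The sufficiency of a small source element of order one is classical in deterministic regularization [10, 14]. Chen et al. [6] explain why an injective derivative need not give local identification. Theorem 2.1 exhibits such a failure within model (1.1), under every source condition of order below one.

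## 2. Identification

### 2.1. Framework

The support $\mathcal W$ of $W$ is $[0,1]^q$, or a finite set with at least two points. We write $dw$ for the uniform probability measure on $\mathcal W$. Fix an integer $\lambda\ge2$ and a known, infinitely differentiable initial value $\varphi_0$. Fix also a constant $L\ge2$, large enough in terms of $\lambda$, $p$ and $\varphi_0$. The $C^\lambda$ norm is the largest supremum norm of a partial derivative of order at most $\lambda$ in the continuous variables.

**Assumption 2.1.** *The vector $(T,Z,W)$ has a density $f$ on $\mathbb R\times[0,1]^p\times\mathcal W$ that vanishes for $|t|\ge L$. Moreover, $\|f\|_{C^\lambda}\le L$ and $f_{ZW}\ge1/L$.*

**Assumption 2.2.** *For a known map $\iota$ from $\mathcal W$ to a finite set, $C\perp\!\!\!\perp(T,Z,W)\mid\iota(W)$. The conditional distribution of $C$ is continuous, and $P(C>L\mid W)\ge1/L$.*

For discrete $W$, the map $\iota$ may be the identity. Assumption 2.2 is stronger than the condition $T\perp\!\!\!\perp C\mid W$ of [5], so our negative results also hold under that condition.

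Let $A(\psi)(u,w)=P(T-\psi(Z)>u\mid W=w)-P(T-\psi(Z)>u)$. Its derivative is

$$(A'_\psi h)(u,w)=-\int\{f_{TZ|W}(u+\psi(z),z\mid w)-f_{TZ}(u+\psi(z),z)\}h(z)\,dz.$$

As in [5], it maps $L^2_Z$ into $L^2_{U\times W}$, the spaces weighted by the laws of $Z$ and $(U,W)$. A function $h$ is centered if $Eh(Z)=0$. For an operator $S$, we write $|S|=(S^*S)^{1/2}$.

**Assumption 2.3** (Conditional completeness)**.** *$A'_\varphi$ is injective on centered functions.*

**Assumption 2.4** (Source condition)**.** *$\varphi-\varphi_0=|A'_\varphi|^\beta v$, where $\|v\|_{L^2_Z}\le R$.*

These correspond to Assumptions 2.5 and 4.13 of [5]. We denote by $\mathcal P(\beta,R)$ the set of pairs $(P,\varphi)$, with $P$ a law of $(T,C,Z,W)$, that satisfy (1.1) and Assumptions 2.1–2.4. The norm of $L^2_Z$ is uniformly equivalent to the unweighted $L^2$ norm, in which we measure errors.

### 2.2. The scalability condition

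Assumption 2.6 of [5] requires that, for $\psi$ near $\varphi$,

$$A'_\psi=G_\psi A'_\varphi,\qquad \|G_\psi-I\|\le M\|\psi-\varphi\|_{L^2_Z}. \tag{2.1}$$

**Proposition 2.1.** *Let (1.1) and Assumption 2.1 hold. Suppose that (2.1) holds on centered functions, with one constant $M$, for $\psi=\varphi+th$, every smooth centered $h$, and all sufficiently small $t$. Then $W\perp\!\!\!\perp(U,Z)$ and $A'_\varphi=0$. In particular, Assumption 2.3 fails.*

*Proof.* Let $k(u,z,w)$ be the kernel of $A'_\varphi$. Apply $A'_\psi-A'_\varphi$ to a centered $g$, divide by $t$, and let $t\to0$. This gives

$$\Big\|\int\partial_uk(\cdot,z,\cdot)h(z)g(z)\,dz\Big\|\le M\|h\|\,\|A'_\varphi g\|.$$

Fix a smooth $\zeta$. Let $h_j$ and $g_j$ be the centered versions of $\cos(jz_1)$ and $\zeta(z)\cos(jz_1)$. Then $g_j\to0$ and $h_jg_j\to\zeta/2$ weakly. The kernels $k$ and $\partial_uk$ are bounded, so they define compact operators. It follows that $\int\partial_uk\,\zeta\,dz=0$ in $L^2_{U\times W}$.

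Hence $\partial_uk=0$ almost everywhere on $\{f_U>0\}$. The same holds on $\{f_U=0\}$, because the derivative of a nonnegative function vanishes at its zeros. Since $k(\cdot,z,w)$ has compact support, $k=0$. □

### 2.3. Source conditions of order below one

**Theorem 2.1.** *There exist a law $P$, with $f$ infinitely differentiable and $C\perp\!\!\!\perp(T,Z,W)$, and distinct smooth functions $\varphi_1,\varphi_2,\ldots$, with the following properties.*

*(i) $\varphi_j\to\varphi_0$ uniformly, together with all derivatives.*

*(ii) For every $\beta\in(0,1)$ and $R>0$, the class $\mathcal P(\beta,R)$ contains $(P,\varphi_0)$, and it contains $(P,\varphi_j)$ for all large $j$.*

*Thus, for $\beta<1$, no estimator is consistent at every point of $\mathcal P(\beta,R)$, even if $T$ is observed.*

The construction is in Appendix A. It produces two roots at distance $\epsilon$ and a singular value of order $\epsilon$ in the direction that joins them. The source element then has norm of order $\epsilon^{1-\beta}$, which explains the threshold.

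## 3. Estimation

### 3.1. Framework

The data are $n$ independent copies of $(Y,\delta,Z,W)$. For $\beta\ge1$, set

$$\bar\beta=\beta\wedge\frac{2\lambda(1+\theta)}p,\qquad \tau_n=n^{-\frac1{2(\bar\beta+1+\theta)}},\qquad r_n=\tau_n^{\bar\beta}=n^{-\alpha/2},\qquad K=\lceil r_n^{-1/\lambda}\rceil.$$

Every iterate $\psi$ will satisfy $|\psi-\varphi_0|\le1$. Thus $T-\psi(Z)$ lies in $\mathcal I=\{u:|u|\le L+1+\|\varphi_0\|_\infty\}$.

We use a regularized Gauss-Newton scheme [2, 14] with spectral cut-off, and inverse probability of censoring weights [15]. Each step uses new observations, so that the directions it retains are independent of the noise projected on them.

### 3.2. The Newton step

A step takes a function $\psi$, a threshold $\tau$, and four disjoint blocks of $N$ observations.

1. From the first block, compute the Nelson-Aalen estimator $\hat\Lambda(t\mid\iota(w))$ of the cumulative hazard of $C$ in each stratum. Give the observations in the other blocks the weights $\omega_i=\delta_i\min\{L,\exp\hat\Lambda(Y_i\mid\iota(W_i))\}$.

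2. From the second block, form $u\mapsto N^{-1}\sum_i\omega_i\mathbb 1(Y_i-\psi(Z_i)\le u)$. Project it, in $L^2(\mathcal I)$, on the closed convex set of distribution functions of laws on $\mathcal I$ with density at most $L$. Call the projection $\hat F$ and its density $\mu$.

3. From the third block, compute the $\omega$-weighted projection estimator $\hat f$ of $f$. Use piecewise polynomials of degree below $\lambda$ in each continuous coordinate of $[-L,L]\times[0,1]^p\times\mathcal W$, with $K$ equal cells per coordinate. Truncate the marginals $\hat f_Z,\hat f_W$ to $[1/(2L),4L^2]$, and call the results $\check f_Z,\check f_W$. Let $\hat S:L^2([0,1]^p)\to L^2(\mathcal I\times\mathcal W)$ have the kernel
$$\sqrt{\mu(u)}\,\hat s(u+\psi(z),z,w),\qquad \hat s=\frac{\hat f-\check f_W\hat f_{TZ}}{(\check f_W\check f_Z)^{1/2}}.$$
Retain the singular triples $\hat S\hat h_j=\hat\sigma_j\hat g_j$, $j\le\hat J$, for which $\hat\sigma_j>\tau$.

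4. From the fourth block, compute
$$\hat y_j=\frac1N\sum_i\frac{\omega_i}{\check f_W(W_i)^{1/2}}\int_{\mathcal I}\{\mathbb 1(Y_i-\psi(Z_i)\le u)-\hat F(u)\}\sqrt{\mu(u)}\,\hat g_j(u,W_i)\,du.$$

5. Return $\psi^+$, the truncation to $[\varphi_0-1,\varphi_0+1]$ of
$$\tilde\psi=\varphi_0+\check f_Z^{-1/2}\sum_{j\le\hat J}\Big\{\big\langle\check f_Z^{1/2}(\psi-\varphi_0),\hat h_j\big\rangle-\frac{\hat y_j}{\hat\sigma_j}\Big\}\hat h_j. \tag{3.1}$$

Let $j_0=\lfloor\log_2(1/\tau_n)\rfloor$ and $\psi_{j_0+1}=\varphi_0$. For $j=j_0,\ldots,0$, obtain $\psi_j$ from $\psi_{j+1}$ by one step with

$$\tau=2^j\tau_n,\qquad N=\lfloor n/\{8(j+1)^2\}\rfloor.$$

The steps use fewer than $n$ observations in total. The estimator is $\hat\varphi=\psi_0$.

## 4. Rates of convergence

### 4.1. Framework

Throughout this section, $\alpha$ is the exponent (1.3).

**Theorem 4.1.** *Let $\beta\ge1$ and $R>0$.*

*(i) There is $c>0$ such that*
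$$\liminf_{n\to\infty}\ \inf_{\tilde\varphi}\ \sup_{(P,\varphi)\in\mathcal P(\beta,R)}P\big(\|\tilde\varphi-\varphi\|^2\ge cn^{-\alpha}\big)\ge\frac18,$$
*where the infimum is over all estimators.*

*(ii) There is $R_1<\infty$ such that, for $R\ge R_1$, the same holds with $n^{-\alpha}$ replaced by $1$.*

*Both statements remain true if $T$ is observed.*

**Theorem 4.2.** *Let $\beta\ge1$, $\lambda\ge q+1$ and $2\lambda\ge p+q+1$. There is $R_0>0$ such that, for $R\le R_0$, the estimator of Section 3 satisfies*
$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{(P,\varphi)\in\mathcal P(\beta,R)}P\big(\|\hat\varphi-\varphi\|^2>Mn^{-\alpha}\big)=0.$$

Under the conditions of Theorem 4.2, the minimax rate in probability is therefore $n^{-\alpha}$, whether or not $T$ is observed. We keep these conditions in the two comparisons below.

### 4.2. Case 1: W is discrete

Here $\theta=0$, and $\alpha$ is the smaller of $\beta/(\beta+1)$ and $2\lambda/(2\lambda+p)$. The exponent $\alpha_0=\beta/(\beta+1)$ is thus minimax exactly when $1\le\beta\le2\lambda/p$. For larger $\beta$, no estimator attains it uniformly. The reason is that the source set depends on the singular functions of an unknown operator, and these must be estimated too.

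### 4.3. Case 2: W is continuous

Let $q\ge p$, as in [5]. Then $\alpha$ does not depend on $q$. The first term of (1.3) exceeds $\alpha_0$ because $\theta<q/(2\lambda)$, and the second exceeds it because $p\le q$. Hence $\alpha>\alpha_0$ for every $\beta\ge1$.

**Example 1.** *Let $p=q=1$, as in Example 3 of [5]. Theorem 4.2 covers every $\lambda\ge2$. For $\lambda=2$, we have $\alpha=\min\{5\beta/(5\beta+6),4/5\}$ and $\alpha_0=4\beta/(5\beta+5)$. At $\beta=2$, these are $5/8$ and $8/15$.*

**Remark 1** (Scope)**.** *The estimator uses $\beta$, $\lambda$ and $L$. We do not prove a matching upper bound for smaller $\lambda$, or for censoring laws that vary continuously with $W$.*

## Appendix A

We write $a\lesssim b$ if $a$ is at most a constant times $b$. The constant depends only on $\beta,\lambda,p,\mathcal W,\iota,L,\varphi_0$ and fixed auxiliary functions. Norms are unweighted $L^2$ norms or operator norms unless indicated otherwise, and $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm.

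### A.1. A family of designs

Fix a smooth even density $f_0$, supported in $[-1,1]$ and equal to $2/3$ on $[-1/2,1/2]$. Fix a smooth function $\chi$ on $\mathcal W$ with $\int\chi=0$ and $\int\chi^2=1$. Let $C$ be uniform on $[-L,3L]$ and independent of everything else.

Call a pair of smooth functions $\psi(z)$ and $k(u,z,w)$ *admissible* if $k$ vanishes for $|u|\ge1/4$ and

$$\|\psi\|_{C^\lambda}<\tfrac14,\qquad\|k\|_{C^\lambda}<\tfrac14,\qquad\int\psi\,dz=0,\qquad\int k\,dz=\int k\,dw=0.$$

For such a pair, put $\varphi=\varphi_0+\psi$, and give $(T-\varphi_0(Z),Z,W)$ the density

$$f_0(t)+k(t-\psi(z),z,w). \tag{A.1}$$

Then $(U,Z,W)$ has density $f_0(u+\psi(z))+k(u,z,w)$. Integration shows that $Z$ and $W$ are uniform, that (1.1) holds, and that $f_U=2/3$ on $[-1/4,1/4]$. Assumptions 2.1 and 2.2 hold because $L$ is large. If $\mathcal K$ is the operator with kernel $k$ between the unweighted spaces, then

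$$A'_\varphi=-\mathcal K,\qquad |A'_\varphi|^2=\tfrac23\mathcal K^*\mathcal K.$$

Two densities of the form (A.1) agree for $|t|>1/2$ and are at least $5/12$ for $|t|\le1/2$. Their $\chi^2$ divergence is therefore at most three times their squared $L^2$ distance.

### A.2. Proof of Theorem 2.1

**Lemma A.1.** *Let $\Omega\subset(0,1)^p$ be an open box and $I$ an open interval. Let $b\in C_c^\infty(\Omega)$ satisfy $\int b=0$ and $\int b^2=1$. For all small $\epsilon>0$ there is a smooth function $g_\epsilon(t,z)$ that vanishes for $z\notin\Omega$, is bounded in each $C^l$ norm uniformly in $\epsilon$, and has the following properties.*

*(a) For $\psi\in\{0,\epsilon b\}$, the function $g_\epsilon(u+\psi(z),z)$ vanishes for $u\notin I$ and has zero integral in $z$.*

*(b) For either choice of $\psi$, if $h\in L^2$ and $\int g_\epsilon(u+\psi(z),z)h(z)\,dz=0$ for all $u$, then $h$ is constant on $\Omega$.*

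*(c) $\epsilon b(z)=\int_I g_\epsilon(u+\epsilon b(z),z)\zeta_\epsilon(u)\,du$, where $\sup_\epsilon\|\zeta_\epsilon\|<\infty$.*

*Proof.* The functions $1,b,b^2$ are linearly independent on $\Omega$. We can therefore choose $e\in C_c^\infty(\Omega)$ with $\int e=\int be=0$ and $\int b^2e=2$. Choose also mean-zero functions $e_l\in C_c^\infty(\Omega)$ whose span is dense among the mean-zero functions on $\Omega$. Let

$$G(u,z)=a(u)e(z)+\sum_{l\ge1}a_l(u)e_l(z).$$

Here $a,a_1,a_2,\ldots$ are nonzero smooth functions with disjoint supports in a compact subinterval of $I$. The support of $a$ is at positive distance from the union of the others, and the $a_l$ are so small that $G$ is smooth. Define

$$k^\pm(u,z)=\frac1\epsilon\int\{G(u\pm\epsilon b(z'),z)\,b(z')-G(u\pm\epsilon b(z'),z')\,b(z)\}\,dz'. \tag{A.2}$$

Both $b$ and $G(u,\cdot)$ have mean zero. Hence $k^\pm$ is bounded in each $C^l$ norm uniformly in $\epsilon$, and $\int k^\pm(u,z)\,dz=0$. Exchanging $z$ and $z'$ shows that also

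$$\int k^\pm(u\pm\epsilon b(z),z)\,dz=0.$$

For $u$ near the support of $a$, we have

$$k^\pm(u,z)=\gamma_1(u)e(z)-\epsilon\gamma_2(u)b(z), \tag{A.3}$$

where $\gamma_1(u)=\epsilon^{-1}\int a(u\pm\epsilon b)\,b\,dz'$ and $\gamma_2(u)=\epsilon^{-2}\int a(u\pm\epsilon b)\,e\,dz'$. By Taylor's formula, $\gamma_1\to\pm a'$ and $\gamma_2\to a''$ uniformly as $\epsilon\to0$. These limits are nonzero and orthogonal.

Suppose that $\int k^\pm h\,dz=0$. For small $\epsilon$, (A.3) gives $\int bh=0$. Then (A.2) says that the convolution of $\int G(\cdot,z)h(z)\,dz$ with a compactly supported signed measure vanishes. That measure is nonzero, since its first moment has absolute value $\epsilon$. Both Fourier transforms are entire, so $\int Gh\,dz=0$. Thus $h$ is orthogonal to every $e_l$, and is constant on $\Omega$.

Now build $k^+$ and $k^-$ from two such functions $G$, supported in disjoint compact subintervals of $I$. Put

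$$g_\epsilon(t,z)=k^+(t,z)+k^-(t-\epsilon b(z),z).$$

Property (a) follows from the two integral identities. Property (b) follows from $k^+$ when $\psi=0$, and from $k^-$ when $\psi=\epsilon b$. For (c), use (A.3) for $k^-$. Take $\zeta_\epsilon$ in the span of $\gamma_1,\gamma_2$ with $\langle\zeta_\epsilon,\gamma_1\rangle=0$ and $\langle\zeta_\epsilon,\gamma_2\rangle=-1$. Its norm stays bounded, because the Gram matrix has an invertible limit. □

*Proof of Theorem 2.1.* For $j\ge1$, let $\Omega_j=\{z\in(0,1)^p:4^{-j}<z_1<8\cdot4^{-j}\}$. These boxes cover $(0,1)^p$, and consecutive boxes overlap. Choose $b_j$ as in Lemma A.1, with support in $\{2\cdot4^{-j}<z_1<4\cdot4^{-j}\}$. Then $b_j$ vanishes on every other box. Choose disjoint open intervals $I_j\subset(-1/4,1/4)$, and let $g_{j,\epsilon}$ be the function that the lemma provides for $(\Omega_j,I_j,b_j)$. Put

$$g=\sum_j\sigma_jg_{j,\epsilon_j},\qquad\psi_0=0,\qquad\psi_j=\epsilon_jb_j,\qquad\varphi_j=\varphi_0+\psi_j.$$

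We first choose $\sigma_j>0$ so small that, for all sufficiently small $\epsilon_j$, the series converges in every $C^l$ norm and $\|g\|_{C^\lambda}$ is small. The uniform bounds in the lemma allow this.

For $i\ne j$, the shift by $\psi_j$ leaves $g_{i,\epsilon_i}$ unchanged. By (a), each pair $\psi_j$, $k_j=\chi(w)g(u+\psi_j(z),z)$ is therefore admissible. All these pairs give the same density $f_0(t)+\chi(w)g(t,z)$ in (A.1). By (b), a null vector of $A'_{\varphi_j}$ is constant on every $\Omega_i$, and hence constant. So Assumption 2.3 holds for every $j\ge0$.

At $\varphi_0$, the source condition holds with $v=0$. For $j\ge1$, (c) shows that $\psi_j$ is the image under $A'^*_{\varphi_j}$ of a function with norm at most some $M_j\ge1$, which does not depend on $\epsilon_j$. By polar decomposition, $\psi_j=|A'_{\varphi_j}|v_j$ with $\|v_j\|\le M_j$. For $\beta<1$, a source element of order $\beta$ is $|A'_{\varphi_j}|^{1-\beta}v_j$. Hölder's inequality bounds its norm by $\epsilon_j^{1-\beta}M_j^\beta$.

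Finally, take $\epsilon_j\le(2M_j)^{-j}$, and so small that $\|\psi_j\|_{C^{j+\lambda}}\le1/(5j)$. Then (i) holds, and $\epsilon_j^{1-\beta}M_j^\beta\to0$ for every $\beta<1$. □

### A.3. Proof of Theorem 4.1

We let the statistician observe $T$ and $C$, and begin with two reductions.

*Injectivity.* Suppose that an admissible kernel $k$ vanishes for $u\ge0$. Suppose also that $\psi$ lies in a finite-dimensional space $V$ of smooth centered functions, which is invariant under $\mathcal K^*\mathcal K$ and on which $\mathcal K$ is injective. Add $\chi(w)\sum_la_l(u)e_l(z)$ to $k$. Here the $a_l$ are nonzero with disjoint supports in $(0,1/4)$, and the smooth $e_l$ span a dense subspace of the centered functions orthogonal to $V$.

This leaves $\mathcal K^*\mathcal K$ unchanged on $V$, so it preserves the source element. It also secures Assumption 2.3. The added term can be so small that the law of the sample moves arbitrarily little in total variation. We may therefore ignore Assumption 2.3 for such pairs.

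*Testing.* Let $\psi_\xi$, $\xi\in\{-1,1\}^J$, satisfy $\|\psi_\xi-\psi_{\xi'}\|^2=4\epsilon^2d_H(\xi,\xi')/J$, where $d_H$ is the Hamming distance. Assouad's lemma [18, Theorem 2.12] states the following. If the sample laws at neighboring indices are within $1/2$ in total variation, then every estimator $\hat\xi$ has $E_\xi d_H(\hat\xi,\xi)\ge J/4$ for some $\xi$.

For that $\xi$, we have $d_H(\hat\xi,\xi)\ge J/8$ with probability at least $1/8$. Take for $\hat\xi$ the index of the hypothesis nearest to $\tilde\varphi$. Then the squared error is at least $\epsilon^2/8$ with probability at least $1/8$. The condition on total variation holds if neighboring densities are within $c_0n^{-1/2}$ in $L^2$, for a small absolute constant $c_0$.

Below, $a\in C_c^\infty((-1/4,0))$ is fixed, with $\|a\|=1$.

*The first exponent.* Put $\sigma=n^{-1/\{2(\beta+1+\theta)\}}$, and suppose first that $q\ge1$. Let $l$ be the largest power of two with $\sigma l^{\lambda+m/2}\le c_1$, where $c_1$ is a small constant. Let $J=l^m$, so that $J\asymp\sigma^{-2\theta}$.

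Take $b\in C_c^\infty((0,1)^m)$ of unit norm and odd under $z_1\mapsto1-z_1$. Then $\int b=\int b^3=0$. Let $b_1,\ldots,b_J$ be its rescaled copies of unit norm on the cells of side $1/l$. We regard them as functions of the first $m$ coordinates of $z$ or of $w$. With a Hadamard matrix $H$ of order $J$, set $\chi_j(w)=J^{-1/2}\sum_iH_{ij}b_i(w)$. The $\chi_j$ are orthonormal with mean zero, and their derivatives of order $i\le\lambda$ are $O(l^i)$. If $q=0$, take instead $l=J=1$ and $\chi_1=\chi$, and let $b_1$ be such a function $b$ of $z_1$ alone.

With $\epsilon=c_2\sigma^\beta$, define

$$\psi_\xi=\frac\epsilon{\sqrt J}\sum_j\xi_jb_j,\qquad k_\xi=\sigma\sum_j\chi_j(w)\Big\{a(u)b_j(z)+a'(u)\Big[\psi_\xi(z)b_j(z)-\frac{\epsilon\xi_j}{\sqrt J}\Big]\Big\}.$$

Since $\epsilon\le\sigma$, both $C^\lambda$ norms are $O(\sigma\sqrt J\,l^\lambda)$. The pairs are thus admissible for small $c_1$ and large $n$, and $\epsilon\le J^{-1/2}$.

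From $\int b=\int b^3=\int aa'=0$ we obtain $\mathcal Kb_j=\sigma a\chi_j$ and $\mathcal K^*(a\chi_j)=\sigma b_j$. We can therefore take $V=\operatorname{span}(b_j)$. The source element has norm $c_2(3/2)^{\beta/2}$, which is at most $R$ for small $c_2$.

Write $\nu_\xi=\epsilon J^{-1/2}\sum_j\xi_j\chi_j$. The density (A.1) is

$$f_0(t)+\sigma\{a(t-\psi_\xi)+a'(t-\psi_\xi)\psi_\xi\}\sum_jb_j(z)\chi_j(w)-\sigma a'(t-\psi_\xi)\nu_\xi(w).$$

The expression in braces is $a(t)+O(\epsilon^2)$. Reversing $\xi_j$ changes it only on the support of $b_j$, so the middle term changes by $O(\sigma\epsilon^2)$ in $L^2$. The last term changes by at most a constant times

$$\sigma\|\nu_\xi-\nu_{\xi'}\|+\sigma\|\nu_\xi\|\,\|\psi_\xi-\psi_{\xi'}\|\lesssim\sigma\epsilon/\sqrt J.$$

The total change is $O(\sigma\epsilon/\sqrt J)=O(c_2n^{-1/2})$. For small $c_2$, we obtain the lower bound $\epsilon^2/8\asymp n^{-\beta/(\beta+1+\theta)}$.

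*The second exponent.* Now let $l=\lceil n^{1/(2\lambda+p)}\rceil$. Take $b\in C_c^\infty((0,1)^p)$ with mean zero and unit norm. For small constants $c_1,c_2$, put

$$h_\xi(z)=b(z)+l^{-\lambda}\sum_{j\in\{0,\ldots,l-1\}^p}\xi_jb(lz-j),\qquad k_\xi=c_1a(u)\chi(w)h_\xi(z),\qquad\psi_\xi=c_2h_\xi.$$

These pairs are admissible. The operator $\mathcal K$ has rank one, with singular value $c_1\|h_\xi\|\ge c_1/2$, and we take $V=\operatorname{span}(h_\xi)$. Assumption 2.4 holds once $c_2$ is small in terms of $c_1$ and $R$. Reversing one sign changes the density by $O(c_1l^{-\lambda-p/2})=O(c_1n^{-1/2})$ in $L^2$. The testing bound applies with $\epsilon=c_2l^{-\lambda}$, and gives the order $n^{-2\lambda/(2\lambda+p)}$. This proves (i).

*Large $R$.* Use (A.2) with $G=a(u)e(z)$ and a fixed small $\epsilon$. For small $c_1$, the pairs

$$\big(\epsilon b,\ c_1\chi(w)k^-(u,z)\big)\qquad\text{and}\qquad\big(0,\ c_1\chi(w)k^-(u-\epsilon b(z),z)\big)$$

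are admissible and give the same law. For the first pair, (A.3) allows $V=\operatorname{span}(b,e)$, so there is a source element of order $\beta$ with some finite norm $R_1$. For the second, take $V=\{0\}$. The two reductions, with $J=1$, prove (ii). □

### A.4. Proof of Theorem 4.2

Since $\|A'_\varphi\|\lesssim1$, a source condition of order $\beta$ implies one of order $\bar\beta\ge1$, with $R$ multiplied by a constant. We may thus assume that $\beta=\bar\beta$. Put $D=p+q+1$. The definitions and the two conditions on $\lambda$ give

$$n^{-1/2}=r_n\tau_n^{1+\theta}\le\tau_n^2,\qquad K^{-\lambda}\le r_n\le\tau_n,\qquad \frac{K^p+\log n}n\lesssim r_n^2,\qquad\frac{K^D}n\lesssim r_n\wedge\tau_n^2. \tag{A.4}$$

For the last bound, use $K^{q+1}\lesssim r_n^{-1}$ and $K^D\lesssim r_n^{-2}$.

Let $\kappa=f-f_Wf_{TZ}$ and $s=\kappa/(f_Wf_Z)^{1/2}$. Both are bounded in $C^\lambda$. Because $\beta\ge1$, we have $\varphi-\varphi_0=A'^*_\varphi\zeta$ with $\|\zeta\|_{L^2_{U\times W}}\lesssim R$. Explicitly,

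$$\varphi(z)=\varphi_0(z)+\Psi(\varphi(z),z),\qquad\Psi(x,z)=-\frac1{f_Z(z)}\iint\kappa(u+x,z,w)\zeta(u,w)f_U(u)\,du\,dw.$$

Here $\|\Psi\|_{C^\lambda}\lesssim R$. For small $R_0\le1$, the map $\Psi(\cdot,z)$ is a contraction, and the implicit function theorem gives

$$\|\varphi-\varphi_0\|_\infty\lesssim R,\qquad\|\varphi-\varphi_0\|_\infty\le1,\qquad\|\varphi\|_{C^\lambda}\lesssim1. \tag{A.5}$$

The next three lemmas concern one step, with a nonrandom input satisfying $|\psi-\varphi_0|\le1$. We assume $\tau_n\le\tau\le1$ and $n/\ell\le N\le n$, for some $\ell\ge1$, and write $d=\|\psi-\varphi\|$.

Let $F_\psi$ and $f_\psi\le L$ be the distribution function and the density of $T-\psi(Z)$. Let $\Lambda$ be the cumulative hazard of $C$ in each stratum. Given the first block, $E\{\omega_i\zeta(Y_i,Z_i,W_i)\}=\int\zeta f^\sharp$ for every bounded $\zeta$, where

$$f^\sharp=f\,e^{-\Lambda}\min(L,e^{\hat\Lambda}).$$

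**Lemma A.2.** *We have $E\|f^\sharp-f\|^2\lesssim(\log n)/N$ and $E\|f^\sharp-f\|_{L^1}\lesssim N^{-1/2}$. Moreover, $\Delta=\|\hat F-F_\psi\|$ satisfies $E\Delta\lesssim N^{-1/2}$.*

*Proof.* Fix a stratum $i$ and $t\le L$, and let $H(t)=P(T\ge t,\iota(W)=i)$. For $t'\le t$, the number $n(t')$ at risk is binomial, with success probability at least $H(t)/L$. By [1, Section IV.1], the process $\hat\Lambda(t)-\int^t\mathbb 1\{n(t')>0\}\,d\Lambda(t')$ is a martingale with variance $E\int^t\mathbb 1\{n(t')>0\}\,n(t')^{-1}d\Lambda(t')$.

A binomial variable $X$ with mean $x$ satisfies $E\{\mathbb 1(X>0)/X\}\le2/x$ and $P(X=0)\le1/x$. Since $\Lambda(t)\le\log L$, it follows that $E(\hat\Lambda(t)-\Lambda(t))^2\lesssim1/(NH(t))$. Therefore

$$E(f^\sharp-f)^2\lesssim f^2\min\{1,1/(NH)\}.$$

On the stratum, the image under $H$ of the measure with density $f$ is Lebesgue measure on a subinterval of $[0,1]$. Integrating $\min\{1,1/(Nx)\}$ and its square root over $[0,1]$ gives the first two bounds.

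Given the first block, the weighted distribution function has bias at most $\|f^\sharp-f\|_{L^1}$ and variance $O(1/N)$. Projection does not increase its distance to $F_\psi$. □

Let $S[\psi,\mu]$ be the operator with kernel $\sqrt{\mu(u)}\,s(u+\psi(z),z,w)$. Write

$$S=S[\psi,\mu],\qquad\mathcal E=\hat S-S,\qquad\eta=\|\hat f-f\|.$$

**Lemma A.3.** *We have $\|\mathcal E\|_{HS}\lesssim\eta$ and $E\eta\lesssim\sqrt\ell\,\tau_n$. If $g$ and $h$ have norm at most one and depend only on the first two blocks, then*

$$E\eta^2+E\|\check f_Z-f_Z\|+E\|\mathcal E^*g\|+E\|S^*\mathcal Eh\|\lesssim\ell^2r_n.$$

*Proof.* Let $\Pi$ be the projection on the piecewise polynomials. Write $\hat f-f=D_0+D_1$, where $D_0=\hat f-\Pi f^\sharp$. We have $\|\Pi f-f\|_\infty\lesssim K^{-\lambda}$. Also, $\Pi$ is bounded on $L^4$ uniformly in $K$, and $f^\sharp$ is bounded. Hence

$$\|D_1\|+\|D_1\|_{L^4}^2\lesssim K^{-\lambda}+\|f^\sharp-f\|.$$

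Given the first two blocks, $D_0$ is an average of independent centered terms. At each point, its variance is $O(K^D/N)$. By Rosenthal's inequality, its fourth moment is $O((K^D/N)^2+(K^D/N)^3)$. With (A.4) and Lemma A.2, we obtain

$$E\|D_1\|\lesssim\sqrt\ell\,r_n,\qquad E\eta\lesssim\sqrt\ell\,\tau_n,\qquad E\eta^2\lesssim E\|\hat f-f\|_{L^4}^2\lesssim\ell^2r_n. \tag{A.6}$$

The projection $\Pi$ is a tensor product, and the weights and $f$ are bounded. Thus, for a fixed function $\zeta$ and a fixed point $z$,

$$E\langle D_0,\zeta\rangle^2\lesssim\frac{\|\zeta\|^2}N,\qquad E\Big(\iint D_0(t,z,w)\zeta(t,w)\,dt\,dw\Big)^2\lesssim\frac{K^p\|\zeta\|^2}N. \tag{A.7}$$

The second bound, with $\zeta=1$ on $[-L,L]\times\mathcal W$, and (A.6) give the claim for $\check f_Z$.

Pointwise, $\hat s$ is a fixed function of $(\hat f,\hat f_{TZ},\hat f_Z,\hat f_W)$. This function is smooth in a uniform neighborhood of the true values. Because of the truncation, it grows at most linearly away from them. This gives $\|\mathcal E\|_{HS}\lesssim\eta$. It also gives $\mathcal E=\mathcal L(D_0)+\mathcal L(D_1)+\mathcal R$, where $\|\mathcal R\|_{HS}\lesssim\|\hat f-f\|_{L^4}^2$. Here $\mathcal L(x)$ has the kernel

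$$\sqrt{\mu(u)}\,(c_1x+c_2x_{TZ}+c_3x_Z+c_4x_W)(u+\psi(z),z,w),$$

the $c_i$ are bounded nonrandom functions, and subscripts denote marginals. By (A.6), the terms $\mathcal L(D_1)$ and $\mathcal R$ have expected Hilbert-Schmidt norm $O(\ell^2r_n)$.

For each $z$, the value $(\mathcal L(D_0)^*g)(z)$ is a sum of four integrals of the types in (A.7), with $\|\zeta\|\lesssim1$. Hence $E\|\mathcal L(D_0)^*g\|^2\lesssim K^p/N\lesssim\ell r_n^2$.

For any $g'$, we can write $\langle g',\mathcal L(D_0)h\rangle=\langle D_0,\zeta\rangle$ with $\|\zeta\|\lesssim\|g'\|$. Take $g'=Se_i$ for an orthonormal basis $(e_i)$, and sum the first bound of (A.7) over $i$. Since $\|S\|_{HS}\lesssim1$, we get $E\|S^*\mathcal L(D_0)h\|^2\lesssim1/N$. □

**Lemma A.4.** *There is a random variable $X\ge0$, with $EX\lesssim\ell^2$, such that*

$$\|\psi^+-\varphi\|\lesssim R\tau^\beta+Rd+\frac{d^2}\tau+X\,\frac{\tau_n}\tau(\tau^\beta+d).$$

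*Proof.* Call a nonnegative variable *negligible* if its expectation is $\lesssim\ell^2(\tau_n/\tau)(\tau^\beta+d)$. This includes every variable with expectation $\lesssim\ell^2r_n$.

Let $\hat P$ be the spectral projection of $\hat B=\hat S^*\hat S$ on $[0,\tau^2]$. Let $\hat Q$ project on the span of the retained $\hat g_j$, and put $\hat y=\sum_j\hat y_j\hat g_j$. By (A.5), the final truncation does not increase the error. So (3.1) gives

$$\|\psi^+-\varphi\|\lesssim\|\hat P\check f_Z^{1/2}(\varphi-\varphi_0)\|+\tau^{-1}\|\hat Q\hat S\check f_Z^{1/2}(\psi-\varphi)-\hat y\|=I+II.$$

*Step 1: transfer of the source condition.* Multiplication by $f_Z^{1/2}$ and by $(f_Uf_W)^{1/2}$ maps the weighted spaces isometrically into the unweighted ones. Assumption 2.4 becomes

$$f_Z^{1/2}(\varphi-\varphi_0)=|S_0|^\beta v_0,\qquad S_0=S[\varphi,f_U],\qquad\|v_0\|\le R.$$

Let $S_1=S[\psi,f_\psi]$. A nonnegative function $x$ on $\mathbb R$ with $|x''|\le L$ satisfies $(x')^2\le2Lx$. Hence $f_{TZ}^{1/2}$ is Lipschitz in $t$. The triangle inequality in $L^2(dz)$ then gives $\|f_\psi^{1/2}-f_U^{1/2}\|_\infty\lesssim d$, and so $\|S_1-S_0\|_{HS}\lesssim d$. Integration by parts in $u$ gives $\|S_1^*S_1-S^*S\|_{HS}\lesssim\Delta$.

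We use two operator inequalities. First, if $H,H'$ are compact and self-adjoint and $\phi$ is Lipschitz on their spectra, then

$$\|\phi(H)-\phi(H')\|_{HS}\le\operatorname{Lip}(\phi)\|H-H'\|_{HS}.$$

This follows by taking matrix entries between the two eigenbases. Second, $\|B^\gamma-B'^\gamma\|\le\|B-B'\|^\gamma$ for positive $B,B'$ and $0<\gamma\le1$. This follows from the operator monotonicity of $x\mapsto x^\gamma$.

Apply the first inequality, with $\phi(x)=|x|^\beta$, to the self-adjoint dilations $\left(\begin{smallmatrix}0&S_i^*\\S_i&0\end{smallmatrix}\right)$, $i=0,1$. Then compare the powers $\beta/2$ of $S_1^*S_1$ and $S^*S$, using the first inequality if $\beta\ge2$ and the second otherwise. This yields

$$\big\||S_0|^\beta v_0-|S|^\beta v_0\big\|\lesssim Rd+\Delta^{1\wedge(\beta/2)}.$$

The last term is negligible by Lemma A.2 and (A.4). Replacing $\check f_Z$ by $f_Z$ in $I$ also has a negligible cost, by Lemma A.3 and (A.5).

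*Step 2: the term $I$.* It remains to bound $\|\hat P|S|^\beta v_0\|$. Let $B=S^*S$ and $x=\mathbb 1(B>2\tau^2)|S|^\beta v_0$. The rest of $|S|^\beta v_0$ has norm $\lesssim R\tau^\beta$.

We argue as in the series solution of Sylvester's equation [3, Section VII.2]. For $i\ge0$,

$$\hat PB^{-i}x=\hat B\hat PB^{-i-1}x+\hat P(B-\hat B)B^{-i-1}x.$$

We have $\|\hat B\hat P\|\le\tau^2$ and $\tau^{2i}\|B^{-i}x\|\to0$. Moreover, $\hat B-B=\mathcal E^*S+\hat S^*\mathcal E$. Iterating, with $x_i=\tau^{2i}B^{-i-1}x$, we obtain

$$\|\hat Px\|\le\sum_{i\ge0}\big(\|\mathcal E^*Sx_i\|+\|\hat P\hat S^*\mathcal Ex_i\|\big).$$

The $x_i$ depend only on the first two blocks. By the spectral theorem,

$$\|Sx_i\|\lesssim2^{-i},\qquad\|x_i\|\lesssim2^{-i}\tau^{(\beta-2)\wedge0}.$$

The sum of the first terms is negligible by Lemma A.3. If $\beta\le2$, the bound $\|\hat P\hat S^*\|\le\tau$ shows that the second terms sum to $O(\eta\tau^{\beta-1})$, which is negligible. If $\beta>2$, bound each of them by $\|S^*\mathcal Ex_i\|+\|\mathcal E\|^2\|x_i\|$, and use Lemma A.3 again. Thus $I\lesssim R\tau^\beta+Rd$, up to a negligible term.

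*Step 3: linearization and bias in $II$.* Let

$$y(u,w)=\Big(\frac{\mu(u)}{\check f_W(w)}\Big)^{1/2}\int\!\!\int_{-\infty}^{u+\psi(z)}\kappa(t,z,w)\,dt\,dz.$$

By independence, the double integral vanishes when $\psi$ is replaced by $\varphi$. Taylor's formula and the bound $\|\hat f-\check f_W\hat f_{TZ}-\kappa\|\lesssim\eta$ give

$$\|\hat S\check f_Z^{1/2}(\psi-\varphi)-y\|\lesssim d^2+\eta d.$$

The term $\eta d/\tau$ is negligible.

Let $E_4$ denote expectation given the first three blocks. If $f^\sharp$ and $\hat F$ are replaced by $f$ and $F_\psi$ in the integral that defines $E_4\hat y_j$, the result is $\langle y,\hat g_j\rangle$. By Bessel's inequality,

$$\|E_4\hat y-\hat Qy\|\lesssim\Delta+\Big\|\iint|f^\sharp-f|\,dt\,dz\Big\|_{L^2(\mathcal W)}.$$

Use the $L^1$ bound of Lemma A.2 when $q=0$. When $q\ge1$, use the $L^2$ bound and the fact that $\theta>0$. In both cases the expectation is $\lesssim\tau_n^{-\theta}N^{-1/2}$. After division by $\tau$, this is negligible by (A.4).

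*Step 4: variance in $II$.* Define an operator on $L^2(\mathcal I\times\mathcal W)$ by

$$(\Gamma g)(t,w)=\int_{\mathcal I}\{\mathbb 1(t\le u)-\hat F(u)\}\sqrt{\mu(u)}\,g(u,w)\,du.$$

It acts only on the first variable, where its Hilbert-Schmidt norm is bounded. The vector $(T-\psi(Z),W)$ has a bounded density, so

$$E_4\|\hat y-E_4\hat y\|^2\lesssim\|\Gamma\hat Q\|_{HS}^2/N.$$

Let $\Pi^z_l$ and $\Pi^w_l$ project on piecewise polynomials in $z$ and in $w$, with $l$ cells per coordinate. For $q=0$, $\Pi^w_l$ is the identity. We bound $\|\Gamma\hat Q\|_{HS}$ in two ways.

First, by (A.5), the kernel of $S[\varphi,\mu]$ has $\lambda$ bounded derivatives in $z$. Hence $\|\hat S(1-\Pi^z_l)\|_{HS}\lesssim l^{-\lambda}+d+\eta$. The operator $\hat S\Pi^z_l$ has rank $O(l^p)$. By the Eckart-Young theorem,

$$\|\Gamma\hat Q\|_{HS}\lesssim\hat J^{1/2}\lesssim l^{p/2}+(l^{-\lambda}+d+\eta)/\tau.$$

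Second, $\hat Q\le\hat S\hat S^*/\tau^2$, and the kernel of $S$ has $\lambda$ bounded derivatives in $w$. Hence

$$\|\Gamma\hat Q\|_{HS}\le\|\Gamma\Pi^w_l\|_{HS}+\|\Gamma\|\,\|(1-\Pi^w_l)\hat S\|_{HS}/\tau\lesssim l^{q/2}+(l^{-\lambda}+\eta)/\tau.$$

Take the bound with the smaller dimension $m$, and let $l=\lceil\tau^{-2/(2\lambda+m)}\rceil$. Then $\|\Gamma\hat Q\|_{HS}\lesssim\tau^{-\theta}+(d+\eta)/\tau$. By Lemma A.3 and (A.4),

$$\frac{E\|\hat y-E_4\hat y\|}\tau\lesssim\frac{\sqrt\ell}{\tau\sqrt n}\Big(\tau^{-\theta}+\sqrt\ell+\frac d\tau\Big)\lesssim\ell\Big(r_n+\frac{\tau_n}\tau d\Big).$$

This term is negligible, and the lemma follows. □

*Proof of Theorem 4.2.* Put $\rho_j=\|\psi_j-\varphi\|/(2^j\tau_n)^\beta$. For large $n$, apply Lemma A.4 to step $j$, conditionally on the earlier steps, with $\ell=16(j+1)^2$. Since $\beta\ge1$ and $2^j\tau_n\le1$, there is a constant $M_1\ge1$, independent of $R$, such that

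$$\rho_j\le M_1\big\{(R+2^{-j}X_j)(1+\rho_{j+1})+\rho_{j+1}^2\big\},\qquad EX_j\lesssim(j+1)^4. \tag{A.8}$$

By (A.5), $\rho_{j_0+1}\lesssim R$. Let $\rho_*=1/(4M_1)$. Choose $R_0$ so small that $\rho_{j_0+1}\le\rho_*$ and $2M_1R_0\le\rho_*/4$.

Fix $x>1$. By Markov's inequality, the event that $X_j\le x(j+1)^6$ for all $j$ has probability $1-O(1/x)$, uniformly over the class. There is an integer $j_x$, independent of $n$, such that

$$2M_1x(j+1)^62^{-j}\le\rho_*/2\qquad\text{for all }j\ge j_x.$$

On that event, downward induction in (A.8) gives $\rho_j\le\rho_*$ for $j_x\le j\le j_0+1$. At most $j_x$ further applications of (A.8) bound $\rho_0$ by a constant that depends on $x$, but not on $n$ or $(P,\varphi)$. Since $\|\hat\varphi-\varphi\|^2=\rho_0^2n^{-\alpha}$, letting $x\to\infty$ completes the proof. □
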